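# Proximity Search in Large Graphs with Near-Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a graph must be read to answer a query about $T$-truncated hitting or commute times. On every weighted directed graph and every query, we compare our algorithms with the best randomized algorithm *for that input*. This competitor may be designed for the input, but must be correct on all graphs. Cost is the number of reads, in a model where out-edges can be read in any order and in-edges are scanned sequentially.

If the competitor makes $W$ reads, we make $\tilde O(W+T)$ to find near neighbors in hitting time from the query, $\tilde O(\sqrt T(W+T))$ to estimate the proximity of a given pair, and $\tilde O(T(W+T))$ to find near neighbors in commute time or in hitting time to the query. The neighbor searches relax the threshold by a factor $1+\epsilon$. For fixed $\epsilon$ the hidden factors are polylogarithmic, and the graph enters the bounds only through $W$. We also prove that the factors $\sqrt T$ and $T$ are necessary for every algorithm.

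## 1. Introduction

Recommendation, keyword search and link prediction all need to know which nodes of a graph are close to a given one. Random walks supply good notions of closeness. When the graph is large or keeps changing, we want to evaluate them at query time while reading as little as possible. There are two basic ways of doing this.

**Sampling forward:** We simulate walks from a source and record where they go. This needs no preprocessing, but small probabilities require many walks.

**Expanding backward:** We grow a neighborhood of the destination and run dynamic programming inside it. This captures rare paths exactly, but one poor choice can bring in a node with an enormous number of in-edges.

Sarkar, Moore and Prakash (2008) combined the two to search for neighbors in truncated commute time. Their neighborhood is grown by a heuristic, and their analysis bounds the number of near neighbors, not the cost of finding them. A worst-case bound would say little here, since some queries force every algorithm to read most of the graph. The useful question is whether one algorithm can be cheap *whenever any algorithm is cheap*. This is instance optimality in the sense of Fagin et al. (2003).

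We answer this question in the access model of section 2.2. Up to polylogarithmic factors and an additive term polynomial in $T$, the best competitive ratios at fixed accuracy are as follows. The two neighbor rows allow a factor $1+\epsilon$ of slack in the threshold.

| Query | Best ratio |
|---|---|
| Neighbors in hitting time from the query | $1$ |
| Proximity of a given pair | $\sqrt T$ |
| Neighbors in commute time, or in hitting time to the query | $T$ |

The proof has three parts. 1) We give a new expansion rule, in which short test walks decide which node joins the neighborhood. 2) We show that the existence of any cheap algorithm forces sampled walks to overlap heavily. 3) We construct graphs on which no algorithm can improve the ratios. The closest earlier result, by Thorup and Wang (2026), concerns PageRank centrality with a constant restart probability, where the dependence on the horizon does not arise.

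Section 2 defines the problems and section 3 gives the algorithms. Section 4 proves the locality properties behind their analysis, and section 5 proves the lower bounds. Section 6 discusses related work. The remaining proofs are in the appendix.

## 2. Background

A graph $G$ is finite and directed, and may have loops and parallel edges. Each edge carries a positive probability, and the probabilities leaving a node sum to one. We write $X_0,X_1,\dots$ for the random walk and $\tau_y$ for the first time it is at $y$.

### 2.1. Truncated Hitting Time

Fix an integer $T\ge2$. The truncated hitting time (Sarkar & Moore, 2007) is $h^T(x,y)=E_x\min(\tau_y,T)$, and the truncated commute time is $h^T(x,y)+h^T(y,x)$. With $\phi(t)=\max(1-t/T,0)$, define the *proximity*
$$g(x,y)=E_x\,\phi(\tau_y)=1-h^T(x,y)/T .$$
In a large graph most hitting times are close to $T$, so ranking calls for relative accuracy in $g$. We study two queries, each with a threshold $\theta\in(0,2]$.

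**Pair query:** Given $s\ne q$, estimate $p=g(s,q)$ with error small compared to $\max(p,\theta)$.

**Neighbor query:** Given $q$, find the nodes $v\neq q$ with score $\sigma(v)\ge\theta$. The score is $g(q,v)$ (*from*), $g(v,q)$ (*to*), or their sum (*commute*). In the last case these are the nodes within commute time $(2-\theta)T$ of $q$.

### 2.2. Access Model and Competitors

An algorithm initially *sees* only the query nodes. It can address and report only nodes it has seen. The probabilities on the out-edges of a seen node are free; our algorithms use them only to choose an edge at random. Each of the following costs one *read*:

1. Obtaining the head of a chosen out-edge of a seen node.
2. Obtaining the next entry in the in-list of a seen node. An entry is a tail together with a probability, or an end marker.

Answers are remembered during the query, so no read is paid for twice. In-degrees and the number of nodes are not given. Scanning all in-lists of a set $S$ costs $\mathrm{vol}(S)=\sum_{w\in S}(1+\mathrm{indeg}(w))$.

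A *competitor* is a randomized algorithm that, on every graph and with probability at least $2/3$,

- for a pair query, has error at most $\frac12\max(p,\theta)$;
- for a neighbor query, sees every node of score at least $\theta$.

A competitor may have a complete description of one particular graph built in. **Throughout, $W$ is the expected number of reads of an arbitrary competitor on the input at hand.** Our algorithms are not told $W$.

Let $\epsilon,\delta\in(0,\frac12]$. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(T(W+2)/(\theta\delta))$. Our guarantees concern reads. The internal computation is polynomial in the number of reads, $T$, $1/\epsilon$, $1/\theta$ and $\log(1/\delta)$, and we do not optimize it.

## 3. Hybrid Algorithm

We describe a forward sampler, an identity joining forward and backward information, and the expansion rule. We then assemble them.

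### 3.1. Sampling Scheme

A *random-length walk* starts at $q$ and takes a number of steps chosen uniformly from $\{0,\dots,T-1\}$. It visits $v$ with probability exactly $g(q,v)$. Let $\hat g(v)$ be the fraction of $N$ independent such walks that visit $v$.

**Lemma 3.1** *There is an absolute constant $C$ such that, if $N\ge C\epsilon^{-2}\theta^{-1}\log(T/(\epsilon\theta\delta))$, then with probability at least $1-\delta$ every $v\ne q$ satisfies $|\hat g(v)-g(q,v)|\le\epsilon\max(g(q,v),\theta)$.*

### 3.2. Lower Bounds and Residuals

Write $\tau=\tau_q$ and $b_t(x)=E_x\phi(t+\tau)$. This is the value of being at $x$ after $t$ steps. It is nonincreasing in $t$, vanishes for $t\ge T$, and satisfies $b_0(x)=g(x,q)$.

Let $A$ be a set of nodes whose in-lists have been scanned. The paths that stay in $A$ after leaving $x$ give a lower bound on $b_t(x)$:
$$a_t(x)=E_x\big[\phi(t+\tau)\,\mathbf 1\{X_1,\dots,X_\tau\in A\}\big].$$
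It can be computed exactly from the scanned lists. Indeed $a_t(q)=\phi(t)$, and for $x\neq q$ we have $a_t(x)=\sum_{y\in A}P(x,y)a_{t+1}(y)$, where $P$ is the transition matrix.

Define the *residual* $r_t(x)=a_t(x)\mathbf 1\{x\notin A\}$. It vanishes off the *frontier*, which consists of the nodes outside $A$ that equal $q$ or have an edge into $A$. Splitting a path at the last $i\in[1,\tau]$ with $X_i\notin A$, if there is one, gives
$$b_t(x)=a_t(x)+E_x\sum_{i=1}^{\tau}r_{t+i}(X_i). \tag{1}$$

We will need second moments of partial sums. Let $\xi_i=\mathbf 1\{i\le\tau\}\,r_{t+i}(X_i)$ and $Z=\sum_{i\in I}\xi_i$ for a set of times $I$. Suppose that, given any $X_0,\dots,X_i$ with $i\in I$ and $\xi_i>0$, the sum $\sum_{j\in I,\,j\ge i}\xi_j$ has mean at most $\kappa$. Since $Z^2\le2\sum_{i\in I}\xi_i\sum_{j\in I,\,j\ge i}\xi_j$,
$$EZ^2\le2\kappa\,EZ. \tag{2}$$
By (1), we may always take $\kappa=\max\{b_{t+i}(y):y\notin A,\ i\in I\}$. So sampling is efficient once every node of large value is in $A$.

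### 3.3. Expanding Neighborhood

A node can have a small residual and a large value, because a walk from it may collect many small residuals. Yet expanding every node whose value *might* be large can cost far too much. We therefore test each frontier node with walks of a chosen length $\ell$.

The procedure $\mathrm{Expand}(t_0,\beta,\ell,\eta,M)$ takes a start time $t_0\geq1$, a level $\beta>0$, a length $\ell\le T$, a tolerance $\eta\in(0,1]$ and a budget $M\ge1$. It starts with $A=\emptyset$.

1. When a node joins the frontier, draw $K=\Theta(\eta^{-3}\log(MT/\delta))$ *test walks* of $\ell-1$ steps from it, and keep them.
2. For a frontier node and a time $t_0\le t<T$, evaluate on each of its test walks
$$Z=\sum_{i=0}^{\min(\ell-1,\tau)}r_{t+i}(X_i),\qquad Y=\min(Z/\beta,\ 8/\eta),$$
using the current $A$. The node *fires* if, for some $t$, the average of $Y$ is at least $1+\eta/2$.
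3. If no node fires, return $A$. Otherwise scan the in-list of the oldest node that fires, add that node to $A$, and repeat. *Give up* if the scans would exceed $M$ reads in total.

The test walks only decide where to expand. All residuals are exact, so sampling errors do not accumulate along paths.

**Lemma 3.2** *Expand makes $O(MK\ell)$ reads. With probability at least $1-\delta$ both of the following hold.*

*(a) If $\mathrm{vol}\{w:b_{t_0}(w)\ge\beta\}\le M$, it does not give up.*

*(b) If it returns $A$, then $b_{t_0}(x)\le(1+\eta)\lceil T/\ell\rceil\beta$ for all $x\notin A$.*

For a pair query, test walks multiply the backward cost by $\ell$. By (b) and (2), they leave a factor $T/\ell$ in the number of forward samples. Balancing the two gives $\sqrt T$.

### 3.4. The Algorithms at a Glance

The $i$-th randomized subroutine call is always run with failure probability $\delta/(2i^2)$, so that these probabilities sum to less than $\delta$.

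**Pair query:** Put $\ell=\lceil\sqrt T\rceil$ and $n_0=\lceil16\ell/\epsilon^2\rceil$. A *trial* has a scale $\lambda\le1$ and a budget $M$. Let $\beta_j=2^j\lambda$, and let $J$ be the least index with $\beta_J>1$.

1. For each $0\le j<J$, run a binary search on $t$ using $\mathrm{Expand}(t,\beta_j,\ell,1,M)$, treating $t=T$ as returning $\emptyset$. This finds $t_j\in\{1,\dots,T\}$ at which a set $A_j$ was returned, such that either $t_j=1$ or the call at $t_j-1$ gave up. Put $t_J=1$ and $A=\bigcup_{j<J}A_j$.
2. Let $I_j$ be the set of $t\in\{1,\dots,T-1\}$ for which $j$ is the least index with $t_j\le t$. For each nonempty $I_j$, run $2^jn_0$ fresh walks of $\max I_j$ steps from $s$, and average $Z_j=\sum_{t\in I_j,\,t\le\tau}r_t(X_t)$ over them. Add these averages to $a_0(s)$.
3. Perform step 2 a total of $Q=\Theta(\log((J+1)/\delta'))$ times and return the median, where $\delta'$ is the failure probability allotted to this step. Abort the trial if the walks for some $j$ use more than $384\,Qn_0M$ distinct edges in all.

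For $\lambda=1,\frac12,\frac14,\dots$, run trials with $M=1,2,4,\dots$ until one returns a value $\hat p$. Output $\hat p$ if $\hat p\ge2\lambda$ or $\lambda\le\theta$. Otherwise go on to the next $\lambda$.

**Theorem 3.3** *On every graph and every pair query, with probability at least $1-\delta$, this algorithm has error at most $\epsilon\max(p,\theta)$ and makes $\tilde O(\sqrt T\,(W+T))$ reads.*

**Neighbor query:**

1. If the score includes $g(q,v)$, sample as in lemma 3.1 with accuracy $\epsilon/4$, and list the visited nodes.
2. If the score includes $g(v,q)$, run $\mathrm{Expand}(1,\theta,T,\epsilon/2,M)$ for $M=1,2,4,\dots$ until it returns a set $A$. Add the tails of all edges into $A$ to the list. For every listed $v$, estimate $g(v,q)$ from (1) by a median of means, each mean using $O(\epsilon^{-2})$ fresh walks.

**Theorem 3.4** *On every graph and every neighbor query, with probability at least $1-\delta$, the list contains every $v\neq q$ with $\sigma(v)\ge(1+\epsilon)\theta$, and each listed score is estimated within $\epsilon\max(\sigma(v),\theta)$. On the same event the number of reads is $\tilde O(W+T)$ for the from score, and $\tilde O(T(W+T))$ for the to and commute scores.*

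#### 3.4.1. Ranking

Let $\sigma_k$ be the $k$-th largest score, and assume $\sigma_k>0$. A set of $k$ nodes is a *$\rho$-approximate top $k$* if no omitted node scores more than $\rho$ times any member. Start at $\theta=2$ and multiply $\theta$ by $1-\epsilon$ until $k$ listed nodes have estimates at least $\theta$. Return the $k$ nodes with the largest estimates.

**Corollary 3.5** *With probability at least $1-\delta$ this returns a $(1+O(\epsilon))$-approximate top $k$, within the bounds of theorem 3.4 for the neighbor query with threshold $(1-\epsilon)^2\sigma_k$. For the from score, $W$ may instead be the expected cost of any algorithm that finds a $2$-approximate top $k$ with probability $2/3$ on every graph with $\sigma_k>0$.*

## 4. Locality Properties of Easy Queries

In this section we show what a small value of $W$ implies about the graph. The tool is a modification that a cheap algorithm is unlikely to notice.

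To *redirect* a set $B$ of edges to a node $w$, make $w$ the head of each edge in $B$ and append these edges to the in-list of $w$. Fill each vacated in-list position with the only out-edge of a new node. With the same random bits, an algorithm behaves identically on the old and new graphs until it reads an edge of $B$, from either end, or reaches the end of the old in-list of $w$.

From now on $B$ contains each edge independently with probability
$$\pi=\frac1{8(W+T)}.$$
Averaged over $B$, the competitor reads an edge of $B$ with probability at most $\pi W$.

Consider a walk from a fixed node, with a fixed or random length of at most $T$. Let $m(B)$ be the probability that it uses an edge of $B$. Call the walk *$\mu$-thin* if $\Pr_B(m(B)\ge\mu)\le\frac12$.

**Lemma 4.1** *If the walk is $\mu$-thin and $N\mu\ge4$, then $N$ independent copies use at most $36N\mu(W+T)$ distinct edges, with probability at least $1-4e^{-N\mu/3}$.*

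*Proof.* Let $\mathcal E$ be the event that $m(B)<\mu$ and at least $2N\mu$ of the walks meet $B$. Conditioning on $B$, the Chernoff bound gives $\Pr(\mathcal E)\le e^{-N\mu/3}$.

Now condition instead on walks that use more than $36N\mu(W+T)$ edges. Assign each used edge to the first walk that uses it. A walk that owns $u\le T$ edges has one of them in $B$ with probability
$$1-(1-\pi)^u\ge\frac{u\pi}{1+u\pi}\ge\frac{u}{9(W+T)}.$$
These events are independent, and their expected number exceeds $4N\mu\ge16$. By Chebyshev's inequality, at least $2N\mu$ of them occur with probability at least $3/4$. Together with thinness, this gives $\mathcal E$ conditional probability at least $1/4$. Hence such walks have probability at most $4\Pr(\mathcal E)$. ∎

**Lemma 4.2** *Consider a neighbor query. (a) If the score includes $g(q,v)$, the random-length walk is $\theta$-thin. (b) If it includes $g(v,q)$, then $\mathrm{vol}\{w:b_1(w)\ge\theta\}\le3W/2$.*

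*Proof.* (a) Redirect $B$ to a new node $z$ carrying a loop. Then $g(q,z)=m(B)$. If $m(B)\ge\theta$, the competitor must see $z$, so on $G$ it reads an edge of $B$ with probability at least $2/3$. Thus $\Pr_B(m(B)\ge\theta)\le\frac32\pi W<\frac12$.

(b) Let $b_1(w)\ge\theta$. Add a new node $z$ whose only edge goes to $w$, and put this edge last in the in-list of $w$. Then $g(z,q)=b_1(w)$, so the competitor must see $z$. On $G$ it therefore scans the whole list of $w$ with probability at least $2/3$. Sum over $w$. ∎

For a pair query a competitor can work from either end. The next lemma says that at every time and every level, one of the two ends is cheap.

**Lemma 4.3** *Consider a pair query, and let $\gamma\ge4\max(p,\theta)$, $1\le t<T$ and $\beta>0$. If $\mathrm{vol}\{w:b_t(w)\ge\beta\}>12W$, then the $t$-step walk from $s$ is $(2\gamma/\beta)$-thin.*

*Proof.* By the volume assumption, there is a node $w$ with $b_t(w)\ge\beta$ whose list the competitor finishes with probability at most $1/12$.

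Let $b^B_t(w)$ be the part of $b_t(w)$ contributed by paths avoiding $B$. Contributing paths have fewer than $T$ edges, so $E_B[b_t(w)-b_t^B(w)]\le\pi T\,b_t(w)$. By Markov's inequality, $b_t^B(w)\ge\beta/2$ except with probability $2\pi T$.

Suppose that $b^B_t(w)\ge\beta/2$ and $m(B)\ge2\gamma/\beta$, and redirect $B$ to $w$. With probability $m(B)$, the walk from $s$ takes a redirected edge by time $t$. If it has already hit $q$, it has earned at least $\phi(t)\ge\beta$. Otherwise it goes on to earn at least $\beta/2$ in expectation. So the new proximity is at least $\gamma$.

A correct answer is at most $\frac32\max(p,\theta)$ on $G$, and at least $2\max(p,\theta)$ on the new graph. The two runs must therefore differ with probability at least $1/3$. So the competitor reads an edge of $B$ with probability at least $\frac13-\frac1{12}=\frac14$. Sets $B$ with this property have probability at most $4\pi W$. In total,
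$$\Pr_B(m(B)\ge2\gamma/\beta)\le4\pi W+2\pi T\le\tfrac12. \qquad ∎$$

## 5. Lower Bounds

We now show that the powers of $T$ multiplying $W$ in theorems 3.3 and 3.4 cannot be reduced.

**Theorem 5.1** *Let $D\ge T\ge10^4$. In each case below there are a threshold $\theta\ge D^{-O(1)}$ and a family of inputs with $D^{O(1)}$ nodes, such that every member has a competitor making $O(D)$ reads on it.*

*(a) For pair queries, every competitor makes $\Omega(D\sqrt T)$ expected reads on some member.*

*(b) For the to and commute scores, consider any algorithm that on every graph, with probability $2/3$, sees all nodes of score at least $2\theta$. It makes $\Omega(DT)$ expected reads on some member.*

Taking $D$ to be a large power of $T$ rules out smaller exponents, even with polylogarithmic factors and any additive polynomial in $T$.

*Proof.* In case (a) put $\ell=\lceil\sqrt T\rceil$ and $\theta=1/(64D\ell^2)$. In case (b) put $\ell=\lfloor T/200\rfloor$ and $\theta=1/(32\ell)$. Let $M=\lfloor D\ell/100\rfloor$ and $R=200M^2$.

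**The graphs:** The graph $G$ has the following parts.

- The node $q$, whose only out-edge is a loop.
- A *pool* of $R$ disjoint directed paths with $T$ nodes each, every path ending in a loop.
- Nodes $y_1,\dots,y_D$. Each moves to $q$ with probability $1/T$, and otherwise to the start of a uniformly random pool path.
- A node $s$ with $D\ell$ equally likely edges to distinct sinks. A sink is a node whose only out-edge is a loop.
- For each $y_i$ and each path start, $M+1$ private *dummy* predecessors. A dummy has one out-edge and no in-edges, and dummies come first in the in-list.

The family consists of all namings of the nodes from a fixed large set, and all orderings of the pool edges at each $y_i$.

**A cheap competitor for each member:** The competitor makes the reads below and compares everything it learns with its built-in graph. At any mismatch it explores exhaustively and answers exactly.

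It scans the in-list of $q$ and reads the loop at $q$. It reads ten random pool edges of each $y_i$, and follows ten random pool paths from $y_1$ to their ends. In case (a) it also reads $10^4D$ random edges of $s$ and the loops at their heads. If all of these match, it answers $0$ in case (a) and stops in case (b). This costs $O(D+T)=O(D)$ reads.

Consider any graph that passes these checks with probability above $1/3$. In it, $q$ is a sink that can be entered only from the $y_i$, each time with probability $1/T$. At most a quarter of the pool paths are altered, and at most a quarter of the pool edges of each $y_i$. So at each visit to a $y_i$, the walk enters an intact path with probability at least $1/4$, and it then stays there forever. The expected number of visits to the $y_i$ is at most $4$. Hence $g(v,q)\le4/T$ and $g(q,v)=0$ for all $v\ne q$.

In case (b), all scores are thus below $\theta$. In case (a), at most a fraction $1/(2048D)$ of the edges of $s$ fail to lead to their sinks, so $p\le1/(512DT)\le\theta/2$. The competitor is therefore correct on every graph.

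**No algorithm is cheap on all members:** Run an algorithm for at most $M$ reads on a uniformly random member. It cannot scan past the dummies of any node.

Let $G^\circ$ be the randomly named graph in which every $y_i$ has its own copy of the pool, dummies included. The runs on $G$ and $G^\circ$ can be coupled to agree until two different pool edges of $G$ lead to the same start. This happens with probability at most $M^2/(R-M)\le0.01$.

Form $G'$ from $G^\circ$ as follows. Choose $i$ uniformly. Redirect to $y_i$ the $\ell$-th edge of every route from $y_i$ into its pool, together with one uniformly random edge of $s$. To notice the first change the algorithm must read $\ell$ edges on routes from $y_i$, which it does for at most $M/\ell$ indices $i$. It notices the second change with probability at most $M/(D\ell)$. So the runs on $G$ and $G'$ can be coupled to agree with probability at least $0.97$.

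In $G'$, a walk at $y_i$ gets a new chance to reach $q$ every $\ell$ steps. Therefore
$$b_1(y_i)\ge\tfrac12\Big(1-(1-1/T)^{\lfloor T/(2\ell)\rfloor}\Big)\ge\frac1{16\ell}.$$

Suppose the algorithm makes at most $M/10$ expected reads on every member. Then on $G$ it halts within $M$ reads with probability at least $0.9$.

In case (a), $p=0$ in $G$ and $p\ge4\theta$ in $G'$. The algorithm gives an answer of at most $\theta/2$ on $G'$ with probability at least $\frac23-0.1-0.03>\frac13$, a contradiction.

In case (b), all $M+1$ dummies of $y_i$ score at least $2\theta$ in $G'$. With probability at least $0.87$ the algorithm halts on $G'$ within $M$ reads and so misses one of them, again a contradiction.

Some member therefore costs more than $M/10=\Omega(D\ell)$. ∎

## 6. Related Work

Sarkar and Moore (2007) introduced truncated commute times and bounded them by neighborhood expansion. Sarkar et al. (2008) added sampling to answer single queries. Lemma 3.1 is a relative-error version of their sampling bound, and it uses the counting argument from their locality theorem. Lang and Henderson (2013) approximate truncated hitting times on disk-resident graphs. For untruncated quantities, Cohen et al. (2016) sketch directed commute times after global preprocessing, and Haris et al. (2025) give local estimators of hitting times. None of these compares its cost with the best algorithm for the given input.

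Identities like (1) underlie backward push (Andersen et al., 2007), bidirectional estimation (Banerjee & Lofgren, 2015; Lofgren et al., 2016) and the subgraph estimators of Bressan et al. (2018). Wang et al. (2024) prove tight worst-case bounds for local PageRank computation. Push methods select a node by its own residual, while our rule looks at the residual collected by a walk from it. Inequality (2) is the classical moment argument of Kac and Khasminskii. Reusing a sample until it first triggers an action is an idea from adaptive data analysis (Blum & Hardt, 2015).

Instance optimality, including the restriction to seen objects, is due to Fagin et al. (2003). The cost of a tailored competitor is a form of randomized certificate complexity (Aaronson, 2008; Grossman et al., 2020). Haeupler et al. (2025) prove instance optimality for bidirectional Dijkstra.

The closest work is that of Thorup and Wang (2026). They prove that adaptive bidirectional estimation of PageRank centrality is instance-optimal up to logarithmic factors on broad classes of directed graphs. Their restart probability is constant and their access model is richer than ours, so neither result implies the other. The idea in lemma 4.3 of joining unread parts of the two searches appears in both of these papers. To our knowledge, the overlap bound of lemma 4.1, the expansion rule and the tight dependence on the horizon are new.

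## 7. Conclusion

Sampling combined with neighborhood expansion attains nearly the best possible competitive ratio for truncated hitting and commute times, in the model of section 2.2. The ratio depends on the direction of the query. Hitting times *to* a node are the easy ones for dynamic programming, yet in local search they carry an unavoidable factor of $T$ that hitting times *from* a node do not. We leave open the best ratios for total running time, and the best ratios against competitors that are given in-degrees or are promised an undirected graph.

## Appendix

**Proof of Lemma 3.1:** Write $f(v)=g(q,v)$. A walk visits at most $T$ nodes, so $\sum_vf(v)\le T$. Thus at most $6T/(\epsilon\theta)$ nodes have $f(v)>\epsilon\theta/6$. By the Chernoff bound, each of them violates the claim with probability at most $2e^{-\epsilon^2\theta N/3}$.

Any other node can violate the claim only by being visited by at least $u=\lceil\epsilon\theta N\rceil$ walks. This has probability at most
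$$\Big(\frac{eNf(v)}u\Big)^u\le\frac{ef(v)}{\epsilon\theta}\,2^{1-u}.$$
These terms sum to at most $2^{1-u}eT/(\epsilon\theta)$. For large enough $C$, both contributions are below $\delta/2$. ∎

**Proof of Lemma 3.2:** At most $M+1$ nodes ever join the frontier, which gives the bound on reads.

Say that the test of a node, at a given $t$ and $A$, *errs* in either of two cases:

- $EY\le1$ and the average is at least $1+\eta/2$;
- $EY\ge1+3\eta/4$ and the average is below $1+\eta/2$.

Here $EY$ refers to a fresh walk. Since $0\le Y\le8/\eta$, the Chernoff bound shows that a test errs with probability $e^{-\Omega(\eta^3K)}$, provided $A$ is independent of the node's test walks.

To obtain this independence, generate the test walks of the $k$-th frontier node from the $k$-th of a sequence of independent seeds. Consider a modified run that never selects the $k$-th node. The identity of that node, and the sets $A$ of the modified run, do not depend on seed $k$. There are at most $M+1$ such sets. The real run has the same sets until it selects the $k$-th node, and that node is never tested afterwards. A union bound over $(M+1)^2T$ tests shows that, with probability at least $1-\delta$, no test of the real run errs. Assume this from now on.

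Let $z_t(x)=E_xZ$. For $x\notin A$ and $t\ge t_0$, equation (1) gives $z_t(x)\le b_t(x)\le b_{t_0}(x)$. A node that fires has $EY>1$ for some $t$, and hence $b_{t_0}(x)>\beta$. Only such nodes are scanned, which proves (a).

For (b), let $z^*$ be the maximum of $z_t(x)$ over frontier nodes $x$ and times $t\ge t_0$ at termination, or zero if the frontier is empty. Residuals vanish off the frontier. So the Markov property at the first visit to the frontier gives $z_t(x)\le z^*$ for *every* node $x$ and every $t\ge t_0$.

At a maximizing pair $(x,t)$, inequality (2) applies with $\kappa=z^*$ and gives $EZ^2\le2(z^*)^2$. Suppose that $z^*\ge(1+\eta)\beta$, and put $U=(1+\eta)Z/z^*$. Then $U\le Z/\beta$, $EU=1+\eta$ and $EU^2\le8$. Using $\min(u,c)\ge u-u^2/(4c)$,
$$EY\ge E\min(U,8/\eta)\ge1+\eta-\eta/4 .$$
The node $x$ would then fire, a contradiction. So $z^*<(1+\eta)\beta$.

Finally, for $x\notin A$ equation (1) reads $b_{t_0}(x)=E_x\sum_{i=0}^\tau r_{t_0+i}(X_i)$. Cut this sum into $\lceil T/\ell\rceil$ windows of length $\ell$. Each window has mean at most $z^*$, which proves (b). ∎

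**Proof of Theorem 3.3:** We assume that all subroutine calls succeed.

*Accuracy of a trial.* Lemma 3.2(b) gives $b_t(x)\le2\ell\beta_j$ for $x\notin A$ and $t\ge t_j$. For $j=J$ this holds because $\beta_J>1$. By (1), $p=a_0(s)+\sum_jEZ_j$. By (2), $EZ_j^2\le4\ell\beta_j\,EZ_j$. So step 2 is unbiased, with variance at most
$$\sum_j\frac{4\ell\,2^j\lambda\,EZ_j}{2^jn_0}\le\frac{\epsilon^2\lambda p}4 .$$
Its error exceeds $\epsilon\max(p,\lambda)$ with probability at most $1/4$. The median is therefore within this error, except with the allotted probability. We apply this to the median that would be obtained without the abort rule, so no conditioning on the absence of an abort is involved.

*The scales.* If $\hat p\ge2\lambda$, then $p\ge\lambda$ and the error is at most $\epsilon p$. If $\lambda\le\theta$, the error is at most $\epsilon\max(p,\theta)$. So the output is correct.

The algorithm stops at any scale with $\lambda\le p/4$ or $\lambda\le\theta$. Every scale it visits therefore has $\max(p,\theta)\le8\lambda$, and lemma 4.3 applies with $\gamma=32\lambda$.

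*The budgets.* Let $M\ge12(W+T)$. Take $j\ge1$ with $I_j$ nonempty, and put $t=\max I_j$. Then $1\le t<t_{j-1}$, so the call at time $t_{j-1}-1\ge t$ and level $\beta_{j-1}$ gave up. By lemma 3.2(a) and monotonicity in time,
$$\mathrm{vol}\{w:b_t(w)\ge\beta_{j-1}\}>M\ge12W .$$
By lemma 4.3, the $t$-step walk from $s$ is $\mu$-thin for $\mu=64\lambda/\beta_{j-1}=128\cdot2^{-j}$. For $j=0$, thinness with $\mu=128$ is trivial.

The $N=2^jQn_0$ walks for index $j$ are fresh, and $N\mu=128\,Qn_0$. By lemma 4.1 and the choice of $Q$, except with the allotted probability, they use at most
$$36\cdot128\,Qn_0(W+T)\le384\,Qn_0M$$
edges for every $j$. So the trial does not abort.

Thus $M$ never exceeds $24(W+T)$. A trial costs $\tilde O(\ell M)$ reads, by lemma 3.2 and the abort rule. There are $O(\log(4/\theta))$ scales, and the theorem follows. ∎

**Proof of Theorem 3.4:** In step 1, $N\theta=\tilde O(1)$. By lemmas 4.2(a) and 4.1, this step reads $\tilde O(W+T)$ edges and lists at most that many nodes. By lemma 3.1 it lists every $v\neq q$ with $g(q,v)\ge\epsilon\theta/2$, and it estimates every $g(q,v)$ within $\frac\epsilon4\max(g(q,v),\theta)$.

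In step 2, lemmas 4.2(b) and 3.2(a) show that Expand returns with $M=O(W+1)$. This takes $\tilde O(T(W+1))$ reads and adds $O(W+1)$ nodes to the list. By lemma 3.2(b), $b_1(x)\le(1+\epsilon/2)\theta$ for all $x\notin A$. For $v\ne q$ we have $g(v,q)=\sum_yP(v,y)b_1(y)$. So every $v\ne q$ with $g(v,q)>(1+\epsilon/2)\theta$ has an edge into $A$ and is listed.

For each of the three scores, a node with $\sigma(v)\ge(1+\epsilon)\theta$ meets the listing condition of a step that is run. So the list is complete.

By (2), the random sum in (1) for $b_0(v)$ has second moment at most $4\theta\,g(v,q)$. A median of means over $\tilde O(1)$ walks therefore has error at most $\frac\epsilon2\max(g(v,q),\theta)$. This costs $\tilde O(T)$ reads for each of the $\tilde O(W+T)$ listed nodes. Adding the errors and the costs proves the theorem. ∎

**Proof of Corollary 3.5:** Once $\theta\le(1-\epsilon)\sigma_k$, the true top $k$ nodes are listed with estimates at least $\theta$. So every threshold tried is at least $(1-\epsilon)^2\sigma_k$. A competitor for one threshold is also a competitor for all larger ones, which gives the bound on reads.

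At termination, the returned nodes score at least $(1-\epsilon)\theta$, and unlisted nodes score below $(1+\epsilon)\theta$. The estimates of returned nodes, and of all listed nodes scoring at least $\theta$, are within a factor $1+O(\epsilon)$ of the true scores. This gives the approximation guarantee.

For the last claim, redirect $B$ to a new sink $z$, as in lemma 4.2(a). No old from score increases, and the other new nodes score zero. To keep the $k$-th score positive, give $z$ edges of equal, sufficiently small probability to $k$ further new sinks when $z$ can be reached in at most $T-2$ steps. This requires an edge of $B$ usable within the first $T-2$ steps, and it makes the $k$ sinks score strictly between $0$ and $\sigma_k$.

If $B$ has no such edge, the redirection changes only step $T-1$. Fix $k$ nodes of positive score in $G$, and for each the last edge of one path of length at most $T-1$ to it. All $k$ nodes keep a positive score unless $B$ contains one of these edges. This has probability at most $\pi k\le3/16$, since reporting $k$ seen nodes forces $W\ge2k/3$.

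Outside that exceptional event, the algorithm must be correct on the new graph. If $m(B)\ge3\sigma_k$, every $2$-approximate top $k$ there contains $z$, so on $G$ the algorithm reads an edge of $B$ with probability at least $2/3$. Hence
$$\Pr_B(m(B)\ge3\sigma_k)\le\tfrac3{16}+\tfrac32\pi W<\tfrac12 .$$
The random-length walk is thus $3\sigma_k$-thin, and so $12\theta$-thin at every threshold tried. Lemma 4.1 bounds the reads at each threshold by $\tilde O(W+T)$. ∎

## References

Aaronson, S. (2008). Quantum certificate complexity. *J. Comput. Syst. Sci.*

Andersen, R., Borgs, C., Chayes, J., Hopcroft, J., Mirrokni, V., & Teng, S.-H. (2007). Local computation of PageRank contributions. *WAW.*

Banerjee, S., & Lofgren, P. (2015). Fast bidirectional probability estimation in Markov models. *NIPS.*

Blum, A., & Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML.*

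Bressan, M., Peserico, E., & Pretto, L. (2018). Sublinear algorithms for local graph centrality estimation. *FOCS.*

Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Sidford, A., & Vladu, A. (2016). Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS.*

Fagin, R., Lotem, A., & Naor, M. (2003). Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*

Grossman, T., Komargodski, I., & Naor, M. (2020). Instance complexity and unlabeled certificates in the decision tree model. *ITCS.*

Haeupler, B., Hladík, R., Rozhoň, V., Tarjan, R. E., & Tětek, J. (2025). Bidirectional Dijkstra's algorithm is instance-optimal. *SOSA.*

Haris, T., Spaeh, F., Dragazis, S., & Tsourakakis, C. (2025). Estimating hitting times locally at scale. *NeurIPS.*

Lang, J., & Henderson, J. (2013). Efficient computation of mean truncated hitting times on very large graphs. *arXiv:1304.4371.*

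Lofgren, P., Banerjee, S., & Goel, A. (2016). Personalized PageRank estimation and search: A bidirectional approach. *WSDM.*

Sarkar, P., & Moore, A. (2007). A tractable approach to finding closest truncated-commute-time neighbors in large graphs. *UAI.*

Sarkar, P., Moore, A. W., & Prakash, A. (2008). Fast incremental proximity search in large graphs. *ICML.*

Thorup, M., & Wang, H. (2026). Instance-optimality in PageRank computation.

Wang, H., Wei, Z., Wen, J.-R., & Yang, M. (2024). Revisiting local computation of PageRank: Simple and optimal. *STOC.*
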